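# SORREL: Learning a Long Cascade at the Minimax Rate of a Router

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *cascade* calls $M$ models in a fixed order and decides after each call whether to answer or to pay for the next one. Learning a cascade from $n$ recorded runs is an optimal stopping problem, and existing nonparametric guarantees for it either fix $M$ or deteriorate quickly as $M$ grows. We determine the minimax excess risk as a function of both $n$ and $M$. For $d$-dimensional states, $\beta$-smooth conditional losses and margin exponent $\alpha\le d/\beta$, it is of order $(\log M/n)^{\beta(1+\alpha)/(2\beta+d)}$, even when $M$ is exponential in a small power of $n$. This is also the rate of a router, which makes a single decision. It is attained by SORREL (Stopping at the Optimal Rate by Regression and Entropic Lookahead), a plug-in cascade that uses each training record once.

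## 1 Introduction

A service with access to many language models must decide how much to spend on each query. A *router* looks at the query and picks one model. A *cascade* starts with a cheap model, inspects a signal such as its confidence, and escalates if needed. Cascades can be long: the stages may be different models, early exits of one network, or checkpoints in a reasoning trace. Training data are costly, because each record requires running and grading every stage.

For a fixed number of models, routing has the minimax rate of nonparametric classification (Audibert and Tsybakov, 2007; Somerstep et al., 2025). A cascade looks much harder. The value of escalating depends on all later decisions, so the usual approach fits the stages backwards, each on labels produced by the stages already fitted. The length $M$ then enters in three ways:

- The errors of the stages add up.
- Higher-order smoothers can multiply an inherited error by a constant at every stage.
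- Reusing records makes the labels dependent, while splitting them leaves only $n/M$ per stage.

To our knowledge, it has been open whether any of these losses is necessary. We show that none is.

**Theorem 1.1** (Theorems 3.4 and 3.6, informal). *Under smoothness, density and margin conditions, the minimax excess risk of learning a cascade of $M$ models is of order*
$$\Big(\frac{\log M}{n}\Big)^{\frac{\beta(1+\alpha)}{2\beta+d}},$$
*with constants that depend on neither $n$ nor $M$.*

The proof uses the fact that a cascade stops only once. As a consequence, entropy-regularized policy iteration contracts at a rate that is free of $M$. All stages can therefore be learned in parallel, in $O(\log M\log n)$ rounds. This alone loses logarithmic factors. To remove them, we turn the first solution into a *pilot* rule that rarely stops too early, estimate its value by one regression per stage, and solve a residual stopping problem whose payoffs are very small.

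### 1.1 Paper outline

Section 2 defines the problem and the method. Section 3 states the assumptions and the matching bounds. Section 4 checks the smoothness assumption in three settings, and Section 5 discusses limitations. Proofs are in Appendix A.

### 1.2 Related literature

**Routers and cascades.** Language model cascades were popularized by Chen et al. (2024). Jitkrittum et al. (2023) and Dekoninck et al. (2025) characterize optimal deferral rules, and Liu et al. (2026) study consistent surrogate losses for them. Somerstep et al. (2025) prove that plug-in routers are minimax optimal for fixed $M$. Our margin extends theirs to sequential decisions. Our regression estimate, and the grid in our lower bound, follow Audibert and Tsybakov (2007).

**Regression methods for optimal stopping.** The standard backward methods are those of Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001). The analyses of the former by Egloff (2005) and Zanger (2013) have constants exponential in the number of stages. The closest result to ours is by Belomestny (2011). For a fixed number of stages and smooth optimal continuation values, he obtains margin-dependent rates that are optimal up to logarithms.

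**Guarantees free of the horizon.** For independent observations without covariates, the sample complexity of stopping does not depend on $M$ (Cristi and Ziliotto, 2024; Jin et al., 2024). For arbitrary correlations it grows linearly (Jin et al., 2024), as it does for general time-inhomogeneous control problems (Domingues et al., 2021). Goldberg and Chen (2018) give an expansion whose depth is free of $M$, but it requires nested simulation.

**Regularized policy iteration.** Policy iteration is a Newton method (Puterman and Brumelle, 1979). Its entropy-regularized form converges quadratically near the optimum, with constants that depend on the horizon (Cen et al., 2022). Dong (2024) applies entropy regularization to stopping. Our cooling schedule is the usual path-following device of interior-point methods, and recentering at a pilot solution is a familiar form of variance reduction (Sidford et al., 2018). The new steps are the contraction free of $M$ and the design of the pilot.

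## 2 Cascading problem and plug-in approach

### 2.1 Notation and preliminaries

A record consists of a query $Q\in[0,1]^{d_1}$, signals $Z_1,\dots,Z_M\in[0,1]^{d_2}$ and losses $Y_1,\dots,Y_M\in[0,1]$. The signal $Z_m$ summarizes what is known after $m$ calls. The loss $Y_m$ is incurred by answering at stage $m$, and it may combine the error of that answer with the price of all calls so far. We observe $n$ i.i.d. records from a law $P$.

The *state* is $X_m=(Q,Z_m)$. It has support $\mathcal X_m$ and dimension $d=d_1+d_2\ge1$, where either $d_1$ or $d_2$ may be zero. We assume throughout that $(X_m)$ is a Markov chain, with unknown kernels $P_m$ from $\mathcal X_m$ to $\mathcal X_{m+1}$ that leave the query unchanged, and that
$$\mathbb E[Y_m\mid X_1,\dots,X_m]=\phi_m(X_m).$$
Nothing relates the kernels or losses of different stages. We write $\mathbb E_x$ for expectation over the chain started at $X_m=x$.

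A *signal rule* $\pi$ is a sequence of measurable maps $\pi_j:[0,1]^{d_2}\to[0,1]$ with $\pi_M=1$. It stops at stage $j$ with probability $\pi_j(Z_j)$. If it is started after stage $m$, its stopping time $\tau^\pi$ has conditional probabilities
$$w^\pi_{m,j}=\pi_j(Z_j)\prod_{m<i<j}\big(1-\pi_i(Z_i)\big),\qquad \sum_{j>m}w^\pi_{m,j}=1 .$$

Let $\psi(a)=\log(1+e^a)$, and let $s=\psi'$ be the logistic function. We write $H$ for binary entropy and $\mathrm{kl}$ for binary relative entropy. For the parameters $\beta>0$ and $\alpha\ge0$ of Section 3, put
$$\gamma=\frac{\beta}{2\beta+d},\qquad \varepsilon_n=\Big(\frac{\log M}{n}\Big)^\gamma,\qquad \ell=3+\log M,\qquad p=(2+\alpha)\ell .$$
The norm $\|\cdot\|_p$ is the $L^p$ norm over the training data.

### 2.2 The cascading problem

A cascade is a possibly randomized stopping time $\tau\le M$ of the states, and its risk is $\mathbb EY_\tau$. Define
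$$V_M=\phi_M,\qquad C_m=P_mV_{m+1},\qquad V_m=\min(\phi_m,C_m).$$
The *advantage of answering* is $A_m=C_m-\phi_m$ for $m<M$, and $A_M=0$.

**Lemma 2.1.** *For every cascade $\tau$,*
$$\mathcal E_P(\tau):=\mathbb EY_\tau-\mathbb EV_1(X_1)=\mathbb E\Big[\sum_{m<\tau}A_m(X_m)_++A_\tau(X_\tau)_-\Big].\tag{1}$$
*Hence the oracle cascade $\tau^\star=\min\{m:A_m(X_m)>0\}\wedge M$ is optimal, and $\mathcal E_P(\tau)$ is the excess risk.*

### 2.3 Plug-in approach

Lemma 2.1 reduces the problem to estimating the advantages. We use two subroutines.

**Regression at level $u$.** Given $N$ records, partition $[0,1]^d$ into cubes of side $h=1/\lceil (N/u)^{1/(2\beta+d)}\rceil$. On each cube, use the least-squares polynomial of degree less than $\beta$ fitted to the records in the concentric cube of side $3h$. Use zero if the fit is not unique. Clip the result to $[-20,20]$.

**The solver.** Fix a query $q$. The solver is applied to two problems:

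- **(I)** the cascading problem itself;
- **(II)** a problem given by a signal rule $\sigma$ and known rewards $r_j(z)\in[0,1]$. At stage $j$ the run ends with loss $0$ with probability $\sigma_j(Z_j)$. If it does not end, we may stop with loss $-r_j(Z_j)$.

Let $\Omega(t)=\ell t-H(t)$ and $T_t=8(1-\frac1{16\ell})^t$. Let $R$ be the first index with $T_R\le n^{-4\gamma/5}$, and put $T_*=T_R$.

The solver splits its records into $R$ equal batches and starts from $B_m\equiv0$. In round $t=0,\dots,R-1$ it sets, for $j<M$,
$$\pi_j=s(B_j/T_t-\ell),\qquad f_j=T_t\,\Omega(\pi_j)/\pi_j ,$$
with $\pi_M=1$ and $f_M=0$. For each $m<M$ it regresses the following response on $X_m$, using the next batch and the level $u=\ell\log^2n$:
$$\text{(I)}\quad\sum_{j>m}w^\pi_{m,j}\big(Y_j+f_j(Z_j)\big)-Y_m,\qquad\qquad \text{(II)}\quad\sum_{m<j<M}w^{\bar\pi}_{m,j}\,\bar f_j(Z_j).$$
Here $\bar\pi_j=\sigma_j+(1-\sigma_j)\pi_j$ and $\bar f_j=(1-\sigma_j)\pi_j(f_j-r_j)/\bar\pi_j$. The new $B_m(z)$ is the fitted value at $(q,z)$, plus $r_m(z)$ in case (II), clipped to $[-2,2]$.

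> **SORREL.** Given a query $q$, split the records into three equal parts and put $\eta=7\sqrt{T_*}$.
>
> 1. Run the solver for (I) on the first part, obtaining $B$. With $b_j=B_j/T_*-\ell$, define the pilot by $\sigma_M=1$ and, for $j<M$,
> $$\sigma_j=\begin{cases}0&\text{if } b_j<-\ell,\\ \sqrt{T_*}\,s(b_j)&\text{if } -\ell\le b_j\le1,\\ 1&\text{if } b_j>1.\end{cases}$$
> 2. On the second part, regress $\sum_{j>m}w^\sigma_{m,j}Y_j-Y_m$ on $X_m$ at level $p$, obtaining $\widehat D_m$. Let $r_m(z)$ be $\widehat D_m(q,z)/\eta$ clipped to $[0,1]$.
> 3. Run the solver for (II) on the third part, obtaining $B'$. Let $\widehat A_m(q,z)$ be $\widehat D_m(q,z)-\eta\,(r_m(z)-B'_m(z))$ clipped to $[-1,1]$.
> 4. Answer at $\widehat\tau=\min\{m<M:\widehat A_m(X_m)\ge-\theta\}\wedge M$, with $\theta$ as in Theorem 3.6.

All responses of a record are obtained in one backward pass. SORREL therefore uses $O(nM)$ arithmetic operations per query.

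## 3 Statistical efficiency of SORREL

### 3.1 Technical assumptions

A function $F$ is *$(\beta,L)$-smooth* on a set $\mathcal X$ if for every $x\in\mathcal X$ there is a polynomial $F_x$ of degree less than $\beta$ such that $|F(y)-F_x(y)|\le L\|y-x\|^\beta$ for all $y\in\mathcal X$. Hölder functions have this property.

In routing, one assumes that each option has a smooth conditional loss. In a cascade, the options are to answer now or to hand over to a rule for the later stages.

**Assumption 3.1** (Smoothness). For every $m<M$, every signal rule $\pi$ and all measurable $f_j:[0,1]^{d_2}\to[-1,1]$, the functions
$$\phi_m(x),\qquad \mathbb E_x\sum_{j>m}w^\pi_{m,j}\phi_j(X_j),\qquad \mathbb E_x\sum_{j>m}w^\pi_{m,j}f_j(Z_j)$$
are $(\beta,L)$-smooth on $\mathcal X_m$.

The third function is the expected value of a bounded surcharge paid on stopping. The advantages $A_m$ themselves need not be $\beta$-smooth, because the best rule changes with the query.

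**Assumption 3.2** (Margin). Let $\Delta=\min\{|A_m(X_m)|:m\le\tau^\star,\ A_m(X_m)\ne0\}$, with $\min\emptyset=\infty$. Then $P(\Delta\le t)\le K_\alpha t^\alpha$ for all $t>0$.

With $\alpha=0$ and $K_\alpha=1$, this assumption is empty.

**Assumption 3.3** (Strong density). Each $X_m$ has a density with values in $[p_{\min},p_{\max}]\subset(0,\infty)$ on $\mathcal X_m$. Every ball of radius at most $r_0\le1$ centered in $\mathcal X_m$ has at least a fraction $c_0$ of its volume in $\mathcal X_m$.

Let $\mathcal P_M$ be the class of laws satisfying these assumptions. Constants, including those hidden by $\lesssim$, depend only on $\alpha,\beta,d,L,p_{\min},p_{\max},c_0,r_0$.

### 3.2 The lower bound

**Theorem 3.4.** *Let $\alpha\beta\le d$ and $p_{\min}\le2^d\le p_{\max}$. Suppose that $c_0$ is small enough and $K_\alpha$ is large enough, in terms of $\alpha,\beta,d,L$. Then for every split $d=d_1+d_2$ and all $4\le M\le e^n$,*
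$$\inf_{\widehat\tau}\sup_{P\in\mathcal P_M}\mathbb E\,\mathcal E_P(\widehat\tau)\gtrsim\varepsilon_n^{1+\alpha},$$
*where the infimum is over all learning algorithms.*

### 3.3 The upper bound

The main step is an estimation bound in which nothing accumulates across stages.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.3, there is a constant $\kappa$ such that for $2\le M\le\exp(n^{\gamma/10})$,*
$$\max_{m<M}\ \sup_{x\in\mathcal X_m}\big\|\widehat A_m(x)-A_m(x)\big\|_p\le\kappa\,\varepsilon_n .$$

By (1), a cascade can escalate wrongly many times but can answer wrongly only once. We therefore shift the threshold in favor of answering.

**Theorem 3.6.** *Let $2\le M\le\exp(n^{\gamma/10})$ and $\theta=e\kappa\varepsilon_n$. Then SORREL satisfies*
$$\sup_{P\in\mathcal P_M}\mathbb E\,\mathcal E_P(\widehat\tau)\lesssim\min\{\varepsilon_n,\ K_\alpha\varepsilon_n^{1+\alpha}\}.$$

**Remark 3.7** (Rate optimality). Where both theorems apply, the minimax excess risk is of order $\varepsilon_n^{1+\alpha}$, with no logarithmic gap in $n$ or in $M$.

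**Remark 3.8** (Margins stage by stage). Suppose only that $P(0<|A_m(X_m)|\le t)\le Kt^\alpha$ for each $m$. Then Assumption 3.2 holds with $K_\alpha=MK$, and the excess risk is $\lesssim\min\{\varepsilon_n,MK\varepsilon_n^{1+\alpha}\}$.

## 4 Cascading in three case studies

In each of the following settings, Assumption 3.1 holds with $L$ independent of $M$, provided that the $\phi_m$ lie in a fixed Hölder ball.

**Routers ($d_2=0$).** Without signals, a cascade is a router. The functions in Assumption 3.1 are constants or convex combinations of the $\phi_j$. The margin $\Delta$ is the smallest positive gap to the best model, as in Somerstep et al. (2025). Our theorems thus give the exact dependence of the routing rate on $M$, and show that a cascade with the same state dimension has the same rate.

**Stopping a Markov chain ($d_1=0$).** Suppose that the transition densities $z\mapsto p_m(z'\mid z)$ lie in a fixed Hölder ball. The last two functions in Assumption 3.1 have the form $\int p_m(z'\mid z)G(z')\,dz'$ with $|G|\le1$, so they are smooth. The transition densities may vanish, and no mixing is assumed.

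**Signals independent given the query ($\beta\le1$).** Suppose that the signal densities satisfy $p_j(z\mid q)\le(1+\delta)\,p_j(z\mid q')$ for all $q,q'$, where $\delta=L_0\|q-q'\|^\beta$. The outcome of a signal rule at stage $j$ is either "continue" or "stop at $z$". Its laws under $q$ and $q'$ differ in total variation by at most $\delta$ times the probability of stopping. Couple the outcomes stage by stage. Since the rule stops once, the two laws of $(\tau^\pi,Z_{\tau^\pi})$ are within $\delta$ in total variation. This gives Assumption 3.1.

## 5 Discussion

Under our assumptions, $M$ sequential decisions require the same order of data as one choice among $M$ options.

The result has several limits. Assumption 3.1 concerns all signal rules, and we do not know the dependence on $M$ when only the optimal continuation values are smooth. The order of the models is fixed. SORREL needs the parameters of the class, and we have not optimized its constants or the range $\log M\le n^{\gamma/10}$. The lower bound does not cover $\alpha\beta>d$.

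## A Supplementary results and proofs

### A.1 The regression estimate

**Lemma A.1.** *Let $X$ satisfy Assumption 3.3 with support $\mathcal X$. Let $|W|\le20$, and let $F(x)=\mathbb E[W\mid X=x]$ be $(\beta,20L)$-smooth on $\mathcal X$. If $1\le u\le N$ and $h\le r_0$, the regression $\widehat F$ at level $u$ satisfies:*

1. *$\|\widehat F(x)-F(x)\|_u\lesssim(u/N)^\gamma$ for every $x\in\mathcal X$;*
2. *$\sup_{\mathcal X}|\widehat F-F|\lesssim(u/N)^\gamma$, outside an event of probability $\lesssim Ne^{-u}$.*

*Proof.* Fix a cube that meets $\mathcal X$, with center $x_0$. Let $\nu(x)$ be the vector of monomials of degree less than $\beta$ in $(x-x_0)/h$, set to zero outside the enlarged cube. Let $\widehat\Gamma=(Nh^d)^{-1}\sum_i\nu(X^i)\nu(X^i)^\top$, where $i$ indexes the records.

By Assumption 3.3, $\mathcal X$ fills a constant fraction of the enlarged cube. By compactness, the fraction of that cube on which $|v^\top\nu|\le t$ tends to zero with $t$, uniformly over unit vectors $v$. So $\mathbb E\widehat\Gamma\succeq2cI$ for a constant $c>0$. Bernstein's inequality, applied to each entry, gives $\widehat\Gamma\succeq cI$ outside an event of probability $\lesssim e^{-c'Nh^d}$.

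Choose $\vartheta$ with $|F-\vartheta^\top\nu|\lesssim h^\beta$ on the part of $\mathcal X$ in the enlarged cube. The fitted coefficients satisfy
$$\widehat\vartheta-\vartheta=\widehat\Gamma^{-1}(Nh^d)^{-1}\sum_i\nu(X^i)\big(W^i-\vartheta^\top\nu(X^i)\big).$$
The summands are bounded, with mean $O(h^{d+\beta})$ and second moment $O(h^d)$. Bernstein's inequality shows that the largest error on the part of $\mathcal X$ in the cube exceeds $O(h^\beta)+t$ with probability $\lesssim e^{-c''Nh^dt^2}$, for $t\le40$. Clipping extends this to all $t>0$.

Both $h^\beta$ and $\sqrt{u/(Nh^d)}$ are $\lesssim(u/N)^\gamma$. Integrating the tail gives the first claim. A union bound over the $O(N)$ cubes gives the second. ∎

### A.2 Proof of Lemma 2.1

The event $\{\tau=m\}$ depends only on $X_1,\dots,X_m$ and independent randomness, so $\mathbb EY_\tau=\mathbb E\phi_\tau(X_\tau)$. Along the chain,
$$\phi_\tau=(A_\tau)_-+V_1+\sum_{m<\tau}(V_{m+1}-V_m).$$
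Given the past, $V_{m+1}-V_m$ has mean $C_m-V_m=(A_m)_+$. This proves (1), whose right side vanishes for $\tau^\star$. ∎

The same argument shows that for stopping times $\tau>m$,
$$\mathbb E_x\phi_\tau-C_m(x)=\mathbb E_x\Big[\sum_{m<j<\tau}(A_j)_++(A_\tau)_-\Big].\tag{2}$$

### A.3 The upper bound

We may assume that $n$ exceeds a constant. For smaller $n$, take $\widehat A=0$ and enlarge $\kappa$. Note that $\ell\le4n^{\gamma/10}$ and $\gamma<1/2$.

Fix a query $q$. Inequalities between functions refer to all states $(q,z)\in\mathcal X_m$. The chain never leaves these states. On them, any function of the state is a function of the signal, so the oracle is a signal rule.

**The regularized problem.** Problems (I) and (II) have a common form. At stage $j$ a forced stop occurs with probability $\sigma_j$ and has mean loss $g^\circ_j$. Otherwise a voluntary stop is available, with mean loss $g_j$.

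- In (I), $\sigma_j=0$ for $j<M$, and $g=g^\circ=\phi$.
- In (II), $g=-r$ and $g^\circ=0$.

In both cases $\sigma_M=1$, and $g,g^\circ$ take values in an interval $I$ of length one.

For $T>0$ define $V^T_M=g^\circ_M$ and, for $m<M$,
$$C^T_m=P_mV^T_{m+1},\qquad A^T_m=C^T_m-g_m,\qquad a_m=A^T_m/T-\ell,$$
$$V^T_m=\sigma_mg^\circ_m+(1-\sigma_m)\big[C^T_m-T\psi(a_m)\big].$$
For $T=0$, replace the last bracket by $\min(g_m,C^0_m)$. For a rule $\pi$ of voluntary stops, put $S_j=\prod_{m<i<j}(1-\sigma_i)(1-\pi_i)$ and
$$C^{\pi,T}_m(x)=\mathbb E_x\sum_{j>m}S_j\Big[\sigma_jg_j^\circ+(1-\sigma_j)\big(\pi_jg_j+T\Omega(\pi_j)\big)\Big].$$

**Lemma A.2.**

(a) *For $T>0$,* $\displaystyle C^{\pi,T}_m-C^T_m=T\,\mathbb E_x\sum_{m<j<M}S_j(1-\sigma_j)\,\mathrm{kl}\big(\pi_j\,\|\,s(a_j)\big)$.

(b) *For $T,T'\ge0$, $|C_m^{\pi,T}-C_m^{\pi,T'}|\le\ell|T-T'|$ and $|C^T_m-C^{T'}_m|\le\ell|T-T'|$.*

(c) *For $0<T\le8$, $|A_m^T|\le2$.*

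(d) *If $|B_j-A^T_j|\le T/4$ and $\pi_j=s(B_j/T-\ell)$ for all $j<M$, then $0\le C^{\pi,T}_m-C^T_m\le T/16$.*

*Proof.* (a) We have $\mathrm{kl}(t\|s(a))=\psi(a)-ta-H(t)$. Therefore
$$\pi_jg_j+(1-\pi_j)C^T_j+T\Omega(\pi_j)=C^T_j-T\psi(a_j)+T\,\mathrm{kl}(\pi_j\|s(a_j)).$$
So $G_m=C^{\pi,T}_m-C^T_m$ satisfies $G_{M-1}=0$ and
$$G_{j-1}=P_{j-1}\Big[(1-\sigma_j)\big(T\,\mathrm{kl}(\pi_j\|s(a_j))+(1-\pi_j)G_j\big)\Big].$$
Iterating gives (a).

(b) Let $v_j=S_j(1-\sigma_j)\pi_j$ be the probability of a voluntary stop at $j$ along a given path. Then
$$v:=\sum_jv_j\le1.\tag{3}$$
Use $H(t)\le t\log(e/t)$, the inequality $v_j\le\pi_j$, and concavity:
$$\sum_jS_j(1-\sigma_j)H(\pi_j)\le\sum_jv_j\log(e/v_j)\le v\log(eM/v)\le\ell .$$
Thus the coefficient of $T$ in $C_m^{\pi,T}$ lies in $[-\ell,\ell]$, which is the first claim. The second follows from $C^T_m=\min_\pi C_m^{\pi,T}$. This identity holds by (a) for $T>0$ and by backward induction for $T=0$.

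(c) Never stopping voluntarily shows that $C_m^T\le\max I$. Since $\psi(t-\ell)\le t_++e^{-\ell}$, the bracket in the definition of $V_m^T$ is at least $\min(g_m,C^T_m)-Te^{-\ell}$. By induction, $C^T_m\ge\min I-MTe^{-\ell}\ge\min I-1$.

(d) For $|t|\le1$,
$$\mathrm{kl}\big(s(b)\,\|\,s(b+t)\big)=\log\big(1+s(b)(e^t-1)\big)-s(b)t\le s(b)(e^t-1-t)\le s(b)\,t^2 .$$
So each relative entropy in (a) is at most $\pi_j/16$, and (3) bounds the whole sum by $1/16$. ∎

**Lemma A.3** (Solver). *In either problem, with probability at least $1-n^{-p}$, the output of the solver satisfies $|B_m-A_m^{T_*}|\le T_*/4$ for all $m<M$.*

*Proof.* We first bound the responses. Write $T=T_t$ and $b=B_j/T-\ell$, so that $\log(1/\pi_j)=\psi(-b)$. Then
$$-b\le\psi(-b)\le H(\pi_j)/\pi_j\le1+\psi(-b)\le2+|b| .$$
Since $|B_j|\le2$ and $T\le8$, we get $|f_j|\le18$ and $|\bar f_j|\le19$ for every value of the signal.

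Given the earlier batches, $\pi$ and $\bar\pi$ are fixed signal rules. By Assumption 3.1, the responses satisfy the conditions of Lemma A.1. At states with query $q$, their conditional means are $C_m^{\pi,T}-g_m$ in (I) and $C_m^{\pi,T}$ in (II). In (II) the solver adds the known function $r_m=-g_m$. In both cases it therefore estimates $C_m^{\pi,T}-g_m$.

We have $R\lesssim\ell\log n$, so each batch has $N\gtrsim n/(\ell\log n)$ records. Also $T_*\ge n^{-4\gamma/5}/2$. By Lemma A.1, every regression error is
$$\lesssim(\ell^2\log^3n/n)^\gamma\lesssim(n^{-9/10}\log^3n)^\gamma,$$
which is at most $T_*/16$ for large $n$. The total failure probability is $\lesssim RMn\,e^{-\ell\log^2n}$, which is at most $n^{-p}$ for large $n$.

On the remaining event, we show by induction that $|B_m-A_m^{T_t}|\le T_t/4$ after $t$ rounds. For $t=0$ this is Lemma A.2(c). In the next round the error has three parts, each at most $T_t/16$:

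- the regression error;
- the error of the rule $\pi$, by Lemma A.2(d);
- the change from $T_t$ to $T_{t+1}$, by Lemma A.2(b).

Their sum is $3T_t/16\le T_{t+1}/4$. By Lemma A.2(c), clipping does not increase the error. ∎

**The pilot.** From now on $T=T_*$, and $\sigma$ is the pilot of Step 1. Define
$$C^\sigma_m(x)=\mathbb E_x\phi_{\tau^\sigma},\qquad D_m=C^\sigma_m-\phi_m,\qquad U_m[F](x)=\sup_\pi\mathbb E_x\big[F_{\tau^\pi}\mathbf 1\{\tau^\pi<\tau^\sigma\}\big].$$
Here $F=(F_j)$ is any sequence of bounded functions, and both rules start after stage $m$ and use independent coins. Backward induction gives
$$U_{M-1}[F]=0,\qquad U_{j-1}[F]=P_{j-1}\big[(1-\sigma_j)\max(F_j,U_j[F])\big].\tag{4}$$

**Lemma A.4** (Pilot). *On the event of Lemma A.3 for problem (I), for all $m<M$:*

(a) *$0\le D_m-U_m[D]-A_m\le8\ell^2T^{3/2}$;*

(b) *$D_m\le\eta$ wherever $\sigma_m<1$.*

*Proof.* In this proof $C^T,A^T,V^T$ and $a_j$ refer to problem (I). We have $|b_j-a_j|\le1/4$ and $|A^T_j-A_j|\le\ell T$.

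(a) By the Markov property, for every rule $\pi$,
$$\mathbb E_x\phi_{\tau^\pi\wedge\tau^\sigma}=C^\sigma_m(x)-\mathbb E_x\big[D_{\tau^\pi}\mathbf 1\{\tau^\pi<\tau^\sigma\}\big].$$
Hence $D_m-U_m[D]-A_m=\inf_\pi\mathbb E_x\phi_{\tau^\pi\wedge\tau^\sigma}-C_m$, which is nonnegative.

For the upper bound, take the oracle rule $\pi^\star_j=\mathbf 1\{A_j>0\}$, with stopping time $\tau^\star>m$. By (2), it suffices to bound $\mathbb E_x[(A_{\tau^\sigma})_-\mathbf 1\{\tau^\sigma<\tau^\star\}]$. We use three facts.

First, if $\sigma_j>0$ then $B_j\ge0$, so $A_j\ge-2\ell T$.

Second, if $b_j>1$ then $A_j^T>\ell T$, so $A_j>0$. For $j<\tau^\star$ we therefore have $\sigma_j\le\sqrt T\,s(b_j)\le2\sqrt T\,s(a_j)$.

Third, $\mathrm{kl}(0\|t)\ge t$, so parts (a) and (b) of Lemma A.2 give
$$T\,\mathbb E_x\sum_{m<j<\tau^\star}s(a_j)\le C_m^{\pi^\star,T}-C^T_m\le2\ell T .$$

Together these bound the expectation by $2\ell T\cdot2\sqrt T\cdot2\ell$.

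(b) Let $V_j^\sigma=\sigma_j\phi_j+(1-\sigma_j)C^\sigma_j$. For $j<M$,
$$V^\sigma_j-V^T_j=\lambda_j+(1-\sigma_j)(C^\sigma_j-C^T_j),\qquad\text{where }\lambda_j=T\psi(a_j)-\sigma_jA^T_j .$$
There are three cases.

- If $b_j>1$, then $a_j>0$ and $\lambda_j=T(\psi(-a_j)-\ell)\le0$.
- If $-\ell\le b_j\le1$, then $\psi(a_j)\le e^{a_j}\le e^{1/4}(1+e)s(b_j)\le5s(b_j)$ and $A_j^T\ge-T/4$. So $\lambda_j\le6\sqrt T\,\sigma_j$.
- If $b_j<-\ell$, then $\lambda_j\le Te^{1/4-\ell}\le T/M$.

Iterating, and using $\sum_jw^\sigma_{m,j}=1$, gives $C^\sigma_m-C^T_m\le6\sqrt T+T$. Where $\sigma_m<1$ we also have $A^T_m\le T(\ell+5/4)$. Adding the two bounds,
$$D_m\le6\sqrt T+T(\ell+9/4)\le7\sqrt T$$
for large $n$. ∎

**Proof of Theorem 3.5.** Fix $x=(q,z)\in\mathcal X_m$, and put $\xi_j=\widehat D_j-D_j$. Given the first part of the data, $\sigma$ is a fixed signal rule. Lemma A.1 gives $\|\xi_j(x')\|_p\lesssim(p/n)^\gamma\lesssim\varepsilon_n$ at every state $x'$ with query $q$. Let
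$$\Xi=\mathbb E_x\max_{m\le j<M}|\xi_j(X_j)|,$$
where the chain is independent of the data. By Jensen's inequality and Fubini's theorem,
$$\|\Xi\|_p\le M^{1/p}\sup_{j,x'}\|\xi_j(x')\|_p\lesssim\varepsilon_n.\tag{5}$$

Suppose that both runs of the solver succeed. By (4) and $U\ge0$, the function $U_m[F]$ depends only on the positive parts of the $F_j$ on the sets $\{\sigma_j<1\}$. By Lemma A.4(b), clipping $D$ to $[0,\eta]$ therefore leaves $U_m[D]$ unchanged. Clipping is $1$-Lipschitz, so the definition of $U_m$ gives
$$|\eta U_m[r](x)-U_m[D](x)|\le\Xi .$$

In problem (II), $A^0_m=r_m-U_m[r]$. Lemmas A.3 and A.2(b) give $|r_m-B'_m-U_m[r]|\le2\ell T$. Combining these bounds with $|\xi_m(x)|\le\Xi$ and Lemma A.4(a),
$$|\widehat A_m(x)-A_m(x)|\le2\Xi+2\ell T\eta+8\ell^2T^{3/2}.$$
The last two terms are $\lesssim n^{\gamma/5}n^{-6\gamma/5}\lesssim\varepsilon_n$.

The probability that a run of the solver fails is at most $2n^{-p}$, and the error never exceeds $2$. This event contributes at most $4/n$ to the $L^p$ norm. The theorem follows from (5). ∎

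**Proof of Theorem 3.6.** Condition on the test record. Put
$$E_m=|\widehat A_m(X_m)-A_m(X_m)|,\qquad S=\sum_{m<M}(E_m-\theta)_+,\qquad W=2\theta+2S,$$
so that $E_m\le\theta+S$ for all $m<M$.

For $m<\widehat\tau$ we have $\widehat A_m<-\theta$, so $(A_m)_+\le(E_m-\theta)_+$. At the stopping time, $(A_{\widehat\tau})_-\le2\theta+S$. The integrand in (1) is therefore at most $W$.

Suppose that $\Delta>W$. Then SORREL escalates at each $m<\tau^\star$ with $A_m<0$, and it answers at $\tau^\star$ if it gets there. So the integrand is zero. In all cases it is at most $W\mathbf 1\{W\ge\Delta\}$.

By Theorem 3.5 and the choice of $\theta$,
$$\mathbb E(E_m-\theta)_+^{2+\alpha}\le\theta^{2+\alpha-p}\,\mathbb EE_m^p\le\theta^{2+\alpha}e^{-p}=(\theta e^{-\ell})^{2+\alpha}.$$
Hence $\|S\|_{2+\alpha}\le M\theta e^{-\ell}\le\theta$ and $\|W\|_{2+\alpha}\le4\theta$. Averaging over the training data,
$$\mathbb E\big[W\mathbf 1\{W\ge\Delta\}\big]\le4\theta\min\{1,(4\theta/\Delta)^{1+\alpha}\}.$$
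Finally, we average over the test record. By Assumption 3.2, the mean of the minimum is at most
$$\int_0^1P\big(\Delta\le4\theta\,t^{-1/(1+\alpha)}\big)\,dt\le(1+\alpha)K_\alpha(4\theta)^\alpha.$$
It is also at most $1$. ∎

### A.4 The lower bound

**Proof of Theorem 3.4.**

*The family.* Let $J=2\lceil(n/\log M)^{1/(2\beta+d)}\rceil$ and $\delta=c_1J^{-\beta}$, so that $\delta\gtrsim\varepsilon_n$. The constants $c_1,c_2>0$ will be small and depend only on $\beta,d,L$.

The *cells* are the cubes $i/J+[0,\frac1{2J}]^d$ with $i\in\{0,\dots,J-1\}^d$. Let $Q,Z_1,\dots,Z_M$ be independent, with laws that make each $X_m$ uniform on the union of the cells. A cell is *active* if it lies in $[0,1/2]^d$. The *gate* is the union of the cells in $[0,\rho]^d$, where $\rho=\lceil J\delta^{\alpha/d}/2\rceil/J\le1/2$. Since $\alpha\beta\le d$, the gate has probability $\rho^d\asymp\delta^\alpha$.

Assign to each active cell $c$ a stage $\omega(c)\in\{2,\dots,M-1\}$. Call $X_m$ *good* if it lies in an active cell $c$ with $\omega(c)=m$. Given the states, let the $Y_m$ be independent Bernoulli variables with means $\phi_M=\frac12$ and
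$$\phi_1=\begin{cases}\frac12+\delta&\text{on the gate},\\ \frac12-2\delta-c_2\chi&\text{elsewhere},\end{cases}\qquad \phi_m=\begin{cases}\frac12-\delta&\text{at good states},\\ \frac12+\delta&\text{elsewhere},\end{cases}$$
for $1<m<M$. Here $\chi(x)=\sum_{i\le d}(x_i-\rho)_+^\beta$, which vanishes on the gate. For small $c_1,c_2$, all means lie in $[1/4,3/4]$.

*Density and smoothness.* The density is $2^d$ on the support. Consider a ball of radius $t\le1$ centered in the support. If $t\le4\sqrt d/J$, it contains a cube of side $t/(8\sqrt d)$ inside one cell. Otherwise it contains $\gtrsim(tJ)^d$ whole cells. So Assumption 3.3 holds.

The later signals are independent of $X_m$. Hence each function in Assumption 3.1 is constant on cells and has oscillation at most $3\delta$, apart from the term $c_2\chi$ in $\phi_1$. Distinct cells are at distance at least $1/(2J)$, and $\chi$ is $\beta$-Hölder with a constant depending only on $\beta$ and $d$. So Assumption 3.1 holds for small $c_1,c_2$.

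*Margin.* After stage 1, it is optimal to stop at the first good state, or at $M$ if there is none. Thus $C_m=\frac12-\delta\zeta_m(Q)$, where $\zeta_m(q)$ is the probability of a good state after stage $m$, given $Q=q$.

The expected number of good states, given $Q$, is at most $2^{-d_2}$. So $\zeta_m\le1/2$ if $d_2\ge1$. If $d_2=0$, then $\zeta_m=0$ at a good state. In both cases $A_m\ge\delta/2$ at good states. At the other states with $1<m<M$, and on the gate for $m=1$, we have $A_m\le-\delta$. Off the gate, $A_1\ge\delta+c_2\chi$, so $\tau^\star=1$ there.

It follows that $\Delta\ge\delta/2$ always. For $\delta/2\le t\le1$,
$$P(\Delta\le t)\le P\big(c_2\chi(X_1)\le t\big)\le2^d\big(\rho+(t/c_2)^{1/\beta}\big)^d\lesssim t^\alpha .$$
So Assumption 3.2 holds when $K_\alpha$ is large enough.

*The good stages cannot be located.* Draw the $\omega(c)$ independently and uniformly from their $M'=M-2\ge2$ values. Let $\mu_{c,m}$ be the posterior probability that $\omega(c)=m$, with $\mu_{c,m}=0$ for inactive cells. Put $t_c=(2\max_m\mu_{c,m}-1)_+$.

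Changing one $\omega(c)$ changes two Bernoulli means by $2\delta$, each on an event of probability $J^{-d}$. The mutual information between $\omega(c)$ and the data is at most the largest relative entropy between two such laws of the data. It is therefore at most
$$43\,nJ^{-d}\delta^2\le43c_1^2\log M\le86c_1^2\log M'.$$

This mutual information is also the mean relative entropy of the posterior of $\omega(c)$ from the uniform law. When $t_c>0$, that relative entropy is at least
$$\mathrm{kl}\Big(\frac{1+t_c}2\,\Big\|\,\frac1{M'}\Big)=\mathrm{kl}\Big(\frac{1+t_c}2\,\Big\|\,\frac12\Big)+\frac12\log\frac{M'^2}{4(M'-1)}+\frac{t_c}2\log(M'-1)\ge\frac{t_c^2}2\log M',$$
where we used Pinsker's inequality and $e(M'-1)\ge M'$. Hence $\mathbb Et_c^2\le172c_1^2$, and $\mathbb Et_c\le1/4$ for small $c_1$.

*Conclusion.* Condition on a test state $X_1=(q,z)$ in the gate, and put $a=2^{-d_2}$. Exactly $aJ^{d_2}$ active cells contain states with query $q$. The later states are good independently of each other, with probabilities summing to $a$. So $\zeta_1(q)\ge1-e^{-a}\ge a/2$, and the oracle's conditional risk is at most $\frac12-\delta a/2$.

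The test states are independent of $\omega$ and the data. Answering at a stage $1<m<M$ in cell $c$ therefore has posterior mean loss $\frac12-\delta(2\mu_{c,m}-1)$. Answering at stage $1$ or $M$ has mean loss at least $\frac12$. For each cell, at most one stage has $\mu_{c,m}>1/2$. Writing $c(X_m)$ for the cell of $X_m$, the conditional risk of any learner, averaged over the prior, is at least
$$\frac12-\delta\,\mathbb E\sum_{1<m<M}\big(2\mu_{c(X_m),m}-1\big)_+=\frac12-\delta J^{-d_2}\sum_c\mathbb Et_c\ge\frac12-\frac{\delta a}4,$$
where the sum over $c$ runs over those $aJ^{d_2}$ active cells.

Off the gate, the conditional excess risk is nonnegative. The excess risk averaged over the prior is thus at least $\rho^d\delta a/4\gtrsim\varepsilon_n^{1+\alpha}$. ∎
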